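\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Vl}{\underline V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\bf\LARGE A Cube-Root Law for Misspecification\\[3pt] in Offline Reinforcement Learning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The pessimistic actor-critic of Zanette, Wainwright and Brunskill competes with every policy whose mean features are covered by the data. Its loss is linear in the misspecification, with no dimension factor, provided that the backups of all soft-max policies are nearly linear. We determine what remains of this guarantee when only the greedy backup is linear up to an error $\eps$. The known rate is $\sqrt\eps$ times a polynomial in the dimension $d$. We show that for bounded horizon, coverage and feature conditioning, the minimax loss with unlimited data is of order $\min\{\eps^{1/3},\,d^{1/4}\sqrt\eps\}$. The square-root rate is therefore confined to low dimension, and the dimension-free exponent is exactly $1/3$. The lower bound holds even when the features are within $\eps$ of features that are exactly closed under all soft-max policies. Our bounds also match in coverage and conditioning, and in the horizon when $d$ is large. A second construction forces the cube root with only polynomially many actions.
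\end{abstract}

\section{Introduction}

An offline learner cannot repair the gaps in its data, so the natural goal is to do as well as any policy that the data cover. With linear function approximation, Zanette, Wainwright and Brunskill~\cite{ZWB} showed that a very weak notion of coverage is enough: only the \emph{mean} feature vector of the comparator needs to be covered. Their actor-critic method, \textsc{Pacle}, is also robust. Suppose that backing up any linear function under any soft-max policy gives a function within $\nu$ of linear. Then the additional loss per stage is of order $\nu$ times a coverage coefficient, whatever the dimension.

This condition ranges over all pairs of a value function and a policy. The classical measure of misspecification is the \emph{inherent Bellman error} $\eps$~\cite{MS,ZLKB}, which pairs each value function only with its own greedy policy. Golowich and Moitra~\cite{GM} extended the actor-critic approach to this weaker condition. They obtained a loss of $\mathrm{poly}(d,H)\sqrt\eps$ at bounded coverage, where $H$ is the horizon, and proved a lower bound of order $\sqrt\eps$ in dimension two. Their results leave open whether the dimension factor is necessary, and whether any dimension-free guarantee exists.

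\subsection{Overview and our contributions}

We answer both questions. Let $C$ be the coverage coefficient of the comparator and $B$ the condition number of the features. The Euclidean normalization of~\cite{ZWB} corresponds to constant $B$, and a change of basis always gives $B\le\sqrt d$. At any fixed horizon, the loss that no amount of data can remove is of order
\begin{equation}\label{eq:law}
\min\Big\{1,\ \big(B^2C\eps\big)^{1/3},\ \big(B\sqrt d\,C\eps\big)^{1/2}\Big\}.
\end{equation}

\paragraph{Lower bounds:} Theorem~\ref{thm:lower} shows that no procedure improves on~\eqref{eq:law}. For constant $B$ and $C$, the loss grows as $d^{1/4}\sqrt\eps$ until $d\approx\eps^{-2/3}$, where it reaches $\eps^{1/3}$. The hard instances are obtained from low-rank MDPs by recording the features of some successor states with error $\eps$. They use exponentially many actions, as does the lower bound of~\cite{ZWB}. Theorem~\ref{thm:few} gives a different construction, with no restriction on $B$, that forces the cube root with $\mathrm{poly}(1/\eps)$ actions.

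\paragraph{Upper bound:} Theorem~\ref{thm:upper} attains~\eqref{eq:law} for all comparators at once. It allows adaptively collected data and retains the statistical error of \textsc{Pacle}. The main idea is to evaluate a greedy policy by a finite difference of two greedy value functions. This difference is a lower bound at every state, and its backup is nearly linear. The procedure is not computationally efficient; its purpose is to show that the lower bounds are sharp.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:procedure} describes the procedure. Section~\ref{sec:main} states the results. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:proof}, and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\|u\|_\Sigma=\sqrt{u^\top\Sigma u}$, and $e_j$ for a standard basis vector. The letter $c$ denotes a positive universal constant that may change between occurrences.

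\section{Background and problem formulation}\label{sec:background}

\subsection{Markov decision processes and features}

We consider MDPs with horizon $H$, a measurable state space, a finite action set $\A$, an initial state $s_1$, mean rewards $r_h$ and transition kernels $P_h$. For a bounded function $V$ of the next state, let $\T_hV=r_h+P_hV$. The action values of a policy $\pi$ are $Q^\pi_h$, and its value at $s_1$ is $V^\pi$. We attach an index $M$ when the MDP needs to be named. A mixture of policies draws one of its components at the start of the episode.

The learner knows feature maps $\phi_h(s,a)\in\R^d$ with $\|\phi_h(s,a)\|_2\le1$. Define
\[
\|w\|_h=\sup_{s,a}|\ip{\phi_h(s,a)}{w}|,\qquad
\dist_h(f)=\min_{w\in\R^d}\ \sup_{s,a}|f(s,a)-\ip{\phi_h(s,a)}{w}| .
\]
The map $\dist_h$ is a seminorm on bounded functions. We say that the features have \emph{condition number} at most $B$ if $\|w\|_2\le B\|w\|_h$ for all $w$ and $h$. Since $\|w\|_h\le\|w\|_2$, we have $B\ge1$. By John's theorem, features that span $\R^d$ can be transformed linearly so that $B\le\sqrt d$.

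At a given stage, the greedy value of a vector $w$ is
\[
F_w(s)=\max_{a\in\A}\ip{\phi_h(s,a)}{w},
\]
and $a_w(s)$ is the maximizing action, with ties broken in a fixed order. The map $w\mapsto F_w(s)$ is positively homogeneous and $1$-Lipschitz in the Euclidean norm.

\subsection{Data generation and coverage}

We use the data model of~\cite{ZWB}.

\begin{assumption}[Data]\label{asm:data}
The data are $n$ samples $(s_i,a_i,r_i,s_i')$. The stage $h_i$ and the pair $(s_i,a_i)$ may depend arbitrarily on earlier samples. Given these and the past, $s_i'\sim P_{h_i}(\cdot\mid s_i,a_i)$, and $r_i-r_{h_i}(s_i,a_i)$ is centered and $1$-sub-Gaussian.
\end{assumption}

Let $I_h$ index the $n_h$ samples from stage $h$. Write $\phi_i=\phi_h(s_i,a_i)$ for $i\in I_h$, and $\Sigma_h=I+\sum_{i\in I_h}\phi_i\phi_i^\top$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:proj}
\Big\|\sum_{i\in I_h}b_i\phi_i\Big\|_{\Sigma_h^{-1}}\le\|b\|_2\qquad\text{for every real vector }b .
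\end{equation}
For a policy $\pi$, let $\bar\phi_h^\pi$ be its mean feature vector at stage $h$ in the true MDP. Its \emph{coverage coefficient} at that stage is
\[
C_h(\pi)=1+\sqrt{n_h}\,\|\bar\phi^\pi_h\|_{\Sigma_h^{-1}} .
\]

\subsection{Two closedness conditions}

Bellman restricted closedness~\cite[Assumption 3]{ZWB} concerns the functions $s\mapsto\E_{a\sim\pi}\ip{\phi_{h+1}(s,a)}{w}$, where $w$ ranges over a ball and $\pi$ ranges separately over soft-max policies. It asks that their backups be within $\nu$ of the linear class. Under this condition, \cite[Theorem 1]{ZWB} shows that, apart from an optimization error, the output $\widehat\pi$ of \textsc{Pacle} satisfies
\begin{equation}\label{eq:pacle}
V^\pi-V^{\widehat\pi}\le\widetilde O(\sqrt d)\sum_{h=1}^H\|\bar\phi_h^\pi\|_{\Sigma_h^{-1}}+c\sum_{h=1}^H\nu\,C_h(\pi)\qquad\text{for all }\pi .
\end{equation}
We keep only the greedy backups.

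\begin{assumption}[Inherent Bellman error $\eps\in(0,1\rbrack$]\label{asm:ibe}
Every Markov policy has $|Q_h^\pi|\le1$. Moreover, $\dist_h(r_h)\le\eps$ for all $h$, and
\[
\dist_h(P_hF_w)\le\eps\,\|w\|_{h+1}\qquad\text{for all }h<H\text{ and }w\in\R^d .
\]
\end{assumption}

Restricted closedness for the unit ball and all policy radii implies these distance bounds with $\eps=2B\nu$, because greedy policies are limits of soft-max policies. The converse fails, even for $\eps=0$~\cite{GM}.

\section{A pessimistic saddle point}\label{sec:procedure}

The procedure solves a max-min problem over policies and plausible MDPs, of the kind that motivates~\cite{ZWB} and is studied in~\cite{US}. It takes $\eps$, $B$ and a failure probability $\delta$ as inputs, and uses
\begin{equation}\label{eq:alpha}
R=\frac{8B^3\sqrt d}{\eps^2},\qquad \alpha=c\sqrt{d\log(2ndB/\eps)+\log(H/\delta)},
\end{equation}
where $c$ is sufficiently large.

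\subsection{The critic: finite differences of greedy values}

Suppose that the actor is greedy for $\theta$ while the critic holds the vector $w$. The usual regression target is $\ip{\phi(s,a_\theta(s))}{w}$, and Assumption~\ref{asm:ibe} does not control its backup. We use $F_\theta-F_{\theta-w}$ instead. Evaluating each maximum at the maximizer of the other gives
\begin{equation}\label{eq:sandwich}
\ip{\phi(s,a_{\theta-w}(s))}{w}\ \le\ F_\theta(s)-F_{\theta-w}(s)\ \le\ \ip{\phi(s,a_\theta(s))}{w}.
\end{equation}
Accordingly, let
\[
\mathcal V_h=\{F_\theta-F_{\theta-w}:\ \|\theta\|_2\le R,\ \|w\|_h\le2\},\qquad \mathcal V_{H+1}=\{0\}.
\]
By~\eqref{eq:sandwich}, these functions take values in $[-2,2]$. For an MDP $M$ with the given states, actions and features, define
\[
Z_h^M(V)=\sum_{i\in I_h}\phi_i\big[r_i+V(s_i')-\T^M_hV(s_i,a_i)\big].
\]
The \emph{plausible set} $\M$ consists of the MDPs $M$ that satisfy Assumption~\ref{asm:ibe} and have $\|Z_h^M(V)\|_{\Sigma_h^{-1}}\le\alpha$ for all $h$ and all $V\in\mathcal V_{h+1}$.

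\subsection{The actor: mixtures of greedy policies}

Fix a finite Euclidean $\eps$-net $\mathcal N$ of the ball of radius $R$. Let $\Pi$ be the finite set of policies that are greedy for some point of $\mathcal N$ at each stage. The procedure returns
\begin{equation}\label{eq:saddle}
\widehat\pi\in\arg\max_{q\in\Delta(\Pi)}\ \inf_{M\in\M}V^q_M ,
\end{equation}
where $\Delta(\Pi)$ is the set of mixtures over $\Pi$. If $\M$ is empty, the output is arbitrary.

\section{Main results}\label{sec:main}

\subsection{An upper bound}

Define
\[
L=\min\{B^2,\ 1+\log|\A|\},\qquad \Psi(x)=\min\big\{(Lx)^{1/3},\ (B\sqrt d\,x)^{1/2}\big\}.
\]

\begin{theorem}[Achievable guarantee]\label{thm:upper}
Under Assumptions~\ref{asm:data} and~\ref{asm:ibe}, with probability at least $1-\delta$ the output~\eqref{eq:saddle} satisfies
\begin{equation}\label{eq:upper}
V^\pi-V^{\widehat\pi}\le(2\alpha+10B)\sum_{h=1}^H\|\bar\phi^\pi_h\|_{\Sigma_h^{-1}}+54\sum_{h=1}^H\Psi\big(\eps\,C_h(\pi)\big)
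\end{equation}
simultaneously for all policies $\pi$.
\end{theorem}

When $B\le\sqrt d$, the first term agrees with that of~\eqref{eq:pacle} up to logarithms. The second term has a bound free of $d$ if either the condition number or the number of actions is bounded.

\subsection{Two lower bounds}

We isolate the part of the loss that persists at every sample size.

\begin{definition}\label{def:hard}
An \emph{$(\eps,C)$-family with gap $\Delta$} is a finite set of MDPs with common states, actions and features. Each member $M$ satisfies Assumption~\ref{asm:ibe} and comes with a comparator $\pi_M$. For every $N\ge1$, there must be a common non-adaptive design with $n_h=3N$ such that
\begin{enumerate}
\item[(a)] $C_h(\pi_M)\le C$ for all $M$ and $h$;
\item[(b)] every procedure has $\max_M\E_M\big[V_M^{\pi_M}-V_M^{\widehat\pi}\big]\ge\Delta$.
\end{enumerate}
The procedure may be randomized, and its output may be history dependent.
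\end{definition}

By (a), the first term of~\eqref{eq:upper} tends to zero on such a family as $N$ grows.

\begin{theorem}[Information-theoretic lower bound]\label{thm:lower}
Let $H\ge2$, $d\ge4$, $B\ge5$, $C\ge4$ and $\eps\in(0,1]$. There is an $(\eps,C)$-family with horizon $H$, dimension at most $d$, condition number at most $B$, and gap
\begin{equation}\label{eq:lower}
c\,\min\Big\{1,\ H(B^2C\eps)^{1/3},\ H(B\sqrt d\,C\eps)^{1/2},\ (HdC\eps)^{1/2}\Big\}.
\end{equation}
Moreover, each member has features $\phi^\star$ with $\sup\|\phi^\star-\phi\|_2\le\eps$ for which the Bellman evaluation operator of every soft-max policy maps linear functions exactly to linear functions.
\end{theorem}

If $d\ge H^2B^2$, the last entry of~\eqref{eq:lower} is redundant. Theorems~\ref{thm:upper} and~\ref{thm:lower} then agree up to a universal constant in all of $\eps,C,B,d,H$. If $H$ is fixed, they agree for all $5\le B\le\sqrt d$, which gives~\eqref{eq:law}.

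Two cases stand out at fixed $H$ and $C$. For constant $B$, the minimax loss is of order $\min\{\eps^{1/3},d^{1/4}\sqrt\eps\}$. Taking $d\approx\eps^{-2/3}$ rules out any bound of the form $\eps^p\,\mathrm{polylog}(d)$ with $p>1/3$. For arbitrary features, the minimax loss is of order $\min\{1,\sqrt{d\eps}\}$. An inherent Bellman error of order $1/d$ can therefore cause a constant loss against a well-covered comparator.

The mechanism is as follows. Each state presents $m$ independent binary decisions, and each decision offers a small visible reward. One unknown decision also carries a large hidden reward, and the distribution of its visible reward is slightly tilted. The comparator knows the tilt. It balances its choices so that the hidden reward averages out, and its mean feature vector is then covered. A learner that collects the visible rewards is unbalanced in the tilted decision and loses them all again. Yet the greedy backup changes by at most the visible reward of \emph{one} decision.

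This construction has $2^m$ actions. The next result shows that the cube root does not require so many, and that the factor $\log|\A|$ in Theorem~\ref{thm:upper} is also needed.

\begin{theorem}[Few actions]\label{thm:few}
Let $C\ge4$, $C\eps\le1/4$ and $K\ge(24/(C\eps))^4$. There is an $(\eps,C)$-family with horizon $2$, at most $K$ actions, dimension at most $(24/(C\eps))^3$, and gap
\[
c\,\min\Big\{1,\ \Big(\frac{C\eps\,\log K}{\log(1/(C\eps))}\Big)^{1/3}\Big\}.
\]
\end{theorem}

This matches Theorem~\ref{thm:upper} up to the factor $\log^{1/3}(1/(C\eps))$.

\subsection{Comparison to related work}

The closest work is that of Golowich and Moitra~\cite{GM}, whose bounds are, to our knowledge, the best previously available for this problem. They give a polynomial-time algorithm with loss $C\cdot\mathrm{poly}(d,H)\,(\sqrt\eps+n^{-1/2})$, and a lower bound of order $\sqrt\eps$ for $d=H=2$ and four actions. Theorem~\ref{thm:lower} shows that a polynomial dimension factor in front of $\sqrt\eps$ is unavoidable. Together with Theorem~\ref{thm:upper}, it identifies this factor and shows that the right dependence on coverage is $\sqrt C$ or $C^{1/3}$. The dimension-free guarantee and Theorem~\ref{thm:few} have no counterpart there.

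We use two of their ideas. A single binary decision in the proof of Theorem~\ref{thm:lower} is a variant of their two-dimensional example. The square-root branch of Theorem~\ref{thm:upper} refines their observation that randomly perturbed greedy policies have nearly linear backups. Isotropic perturbation costs a power of $d$, so the cube-root branch needs a different argument.

Misspecification is also known to be amplified by $\sqrt d$ in linear bandits and in online reinforcement learning~\cite{DKWY,LSW,ZLKB}. That effect comes from extrapolation, which here is accounted for by $C$. The amplification in Theorem~\ref{thm:lower} occurs at constant $C$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

We first show that plausible MDPs agree in covered directions. We then construct a response of the actor to any distribution over critics. The minimax theorem combines the two.

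\subsection{Critic's analysis}

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, the true MDP belongs to $\M$.
\end{lemma}
\noindent The proof is a standard covering argument, given in Appendix~\ref{app:good}.

\begin{lemma}\label{lem:agree}
Let $M,M'\in\M$, let $V$ be an average of functions in $\mathcal V_{h+1}$, and let $\eta\le1$. Suppose that $\ip{\phi_h}{w}$ and $\ip{\phi_h}{w'}$ are uniformly within $\eta$ of $\T^M_hV$ and $\T_h^{M'}V$, respectively. Then
\[
\|w-w'\|_{\Sigma_h}\le2\alpha+10B+2\eta\sqrt{n_h}.
\]
\end{lemma}
\begin{proof}
The bound $|Q_h^\pi|\le1$ gives $|r_h|\le2$ in both MDPs. Hence $\|w\|_h,\|w'\|_h\le5$, and $\|w-w'\|_2\le10B$. For some numbers $|b_i|\le2\eta$,
\[
\Sigma_h(w-w')=(w-w')+Z_h^{M'}(V)-Z_h^M(V)+\sum_{i\in I_h}b_i\phi_i .
\]
Since $Z_h^M$ is affine in $V$, the bounds that define $\M$ extend to averages. Take $\Sigma_h^{-1}$-norms and apply~\eqref{eq:proj}.
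\end{proof}

\subsection{Actor's analysis}

For a distribution $p$ of the actor's parameter and an accuracy $\gamma\in(0,1]$, write
\[
\Vl_{p,w}=\E_{\theta\sim p}[F_\theta-F_{\theta-w}],\qquad
\Lambda(\gamma)=\min\{L/\gamma^2,\ B\sqrt d/\gamma\}\ge1 .
\]

\begin{lemma}\label{lem:actor}
Fix a stage $h$ and $\gamma\in[\eps,1]$. Let $W$ be a finitely supported random vector with $\|W\|_h\le2$ and mean $\bar w$. There is a distribution $p$ on $\{\|\theta\|_2\le R\}$ with the following properties.
\begin{enumerate}
\item[(a)] At every state, $\E_W\Vl_{p,W}(s)\ge F_{\bar w}(s)-10\gamma$.
\item[(b)] Whenever $\|w\|_h\le2$, we have $\Vl_{p,w}=\int F_\theta\,d\zeta(\theta)$ for a compactly supported signed measure $\zeta$ with $\int\|\theta\|_h\,d|\zeta|\le20\Lambda(\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take $\zeta=p-p_w$, where $p_w$ is the law of $\theta-w$. There is one construction for each term of $\Lambda$.

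\emph{The term $L/\gamma^2$.} Let $t=\lceil L/\gamma^2\rceil\le2L/\gamma^2$, let $W_1,\dots,W_t$ be independent copies of $W$, and set
\[
\theta_k=t\bar w-(W_1+\dots+W_k),\qquad k=0,\dots,t .
\]
Let $p$ be the law of $\theta_k$ for $k$ uniform on $\{0,\dots,t-1\}$. On the supports of $p$ and $p_w$ we have $\|\theta\|_h\le4t$. Thus $\|\theta\|_2\le4Bt\le R$, and the integral in (b) is at most $8t\le16L/\gamma^2$.

If $W$ is independent of $\theta_k$, then $\theta_k-W$ has the law of $\theta_{k+1}$. The average over $k$ therefore telescopes:
\[
\E_W\Vl_{p,W}(s)=\frac1t\sum_{k=0}^{t-1}\E\big[F_{\theta_k}(s)-F_{\theta_{k+1}}(s)\big]=F_{\bar w}(s)-\frac1t\,\E F_{\theta_t}(s).
\]
The endpoint $\theta_t$ is a sum of $t$ independent centered vectors, so $\E F_{\theta_t}(s)\le\E\|\theta_t\|_2\le2B\sqrt t$. By Hoeffding's lemma, each $\ip{\phi_h(s,a)}{\theta_t}$ is $2\sqrt t$-sub-Gaussian, so also $\E F_{\theta_t}(s)\le2\sqrt{2t\log|\A|}$. The loss in (a) is thus at most $3\sqrt{L/t}\le3\gamma$.

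\emph{The term $B\sqrt d/\gamma$.} Let $\kappa=B\sqrt d/\gamma$ and $t=\kappa/\gamma$, and let $p$ be uniform on the Euclidean ball with center $t\bar w$ and radius $\kappa$. Then $\|\theta\|_2\le2Bt+\kappa\le R$. Let $v_d$ be the volume of the unit ball, and recall that $v_{d-1}/v_d\le\sqrt d$. Each line parallel to $w$ meets the symmetric difference of the ball and its translate in length at most $2\|w\|_2$. Hence
\[
\|p-p_w\|_1\le\frac{2\|w\|_2\,v_{d-1}}{\kappa\,v_d}\le4\gamma .
\]
On both supports $\|\theta\|_h\le2t+\kappa+2\le5t$, so the integral in (b) is at most $20t\gamma=20B\sqrt d/\gamma$. By the left inequality in~\eqref{eq:sandwich},
\[
\Vl_{p,w}(s)\ge\E_{\theta\sim p_w}\ip{\phi_h(s,a_\theta(s))}{w}\ge\E_{\theta\sim p}\ip{\phi_h(s,a_\theta(s))}{w}-8\gamma .
\]
Average this over $w=W$. Since $\|\theta/t-\bar w\|_2\le\gamma$ under $p$, we have $\ip{\phi_h(s,a_\theta(s))}{\bar w}\ge F_{\bar w}(s)-2\gamma$, and (a) follows.
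\end{proof}

\subsection{Combining the pieces}

Fix a data set for which the true MDP lies in $\M$, and fix any comparator $\pi$. Set
\[
C_h=C_h(\pi),\qquad \gamma_h=\Psi(\eps C_h)\ge\eps .
\]
Values lie in $[-1,1]$, so there is nothing to prove unless $\sum_h\gamma_h\le1/27$. Assume this, and let $\eta_h=21\eps\Lambda(\gamma_h)$. The definitions of $\Psi$ and $\Lambda$ give $\eps C_h\Lambda(\gamma_h)\le\gamma_h$. Therefore
\begin{equation}\label{eq:eta}
\eta_hC_h\le21\gamma_h,\qquad \sum_h\eta_h\le1 .
\end{equation}

Since the true MDP is plausible, $V^{\widehat\pi}$ is at least the value of~\eqref{eq:saddle}. Apply the minimax theorem to $\Delta(\Pi)$ and the closed convex hull of the vectors $(V_M^{\pi'})_{\pi'\in\Pi}$, $M\in\M$. It shows that this value equals
\[
\inf\ \max_{q\in\Delta(\Pi)}\E_MV^q_M,
\]
where the infimum is over finitely supported distributions of $M\in\M$. Fix such a distribution. It suffices to exhibit one good mixture $q$, which may depend on the distribution and on $\pi$.

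\paragraph{Construction:} Let $\Vl^M_{H+1}=0$. For $h=H,\dots,1$, let $\ip{\phi_h}{w_h^M}$ be a best uniform linear approximation of $\T_h^M\Vl^M_{h+1}$, and let $\bar w_h=\E_Mw_h^M$. If $h\ge2$, apply Lemma~\ref{lem:actor} to $W=w_h^M$ with accuracy $\gamma_{h-1}$. Call the resulting distribution $p_h$, and set $\Vl_h^M=\Vl_{p_h,w_h^M}$.

We check by backward induction that the lemma applies. Part (b) of the lemma and Assumption~\ref{asm:ibe} give
\begin{equation}\label{eq:nearlinear}
\dist_h\big(\T_h^{M'}\Vl_{h+1}^M\big)\le\eps+20\eps\Lambda(\gamma_h)\le\eta_h\qquad\text{for every }M'\in\M .
\end{equation}
By~\eqref{eq:sandwich}, $\Vl^M_{h+1}(s)$ lies between the minimum and the maximum over $a$ of $\ip{\phi_{h+1}(s,a)}{w^M_{h+1}}$. It follows inductively that $\ip{\phi_h}{w_h^M}$ lies between the smallest and the largest action-value functions of $M$, up to an error $\sum_{\ell\ge h}\eta_\ell$. Thus $\|w^M_h\|_h\le2$ by~\eqref{eq:eta}, as required.

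The mixture $q$ sets $\theta_1=\bar w_1$ and draws $\theta_h\sim p_h$ independently for $h\ge2$. It rounds each $\theta_h$ to $\mathcal N$ and acts greedily. By independence, $q$ has the same value as the Markov policy that draws $\theta_h$ on reaching stage $h$.

\paragraph{Pessimism:} By the right inequality in~\eqref{eq:sandwich} and the Lipschitz property of $F$, for $h\ge2$ we have
\[
\E_{a\sim q}\ip{\phi_h(s,a)}{w_h^M}\ge\Vl_h^M(s)-2\eps\qquad\text{at every state}.
\]
Backward induction in $M$, using~\eqref{eq:nearlinear} with $M'=M$, gives
\[
Q^q_{1,M}\ge\ip{\phi_1}{w_1^M}-\sum_h\eta_h-2(H-1)\eps .
\]
The first action of $q$ does not depend on $M$, and it is $2\eps$-optimal for $\bar w_1$. Averaging over $M$ yields
\begin{equation}\label{eq:pess}
\E_MV_M^q\ge F_{\bar w_1}(s_1)-\sum_h(\eta_h+2\eps).
\end{equation}

\paragraph{Comparison:} Let $\E_\pi$ denote expectation along a trajectory $(S_h,A_h)$ of $\pi$ in the true MDP. By~\eqref{eq:nearlinear}, the true backup of $\Vl^M_{h+1}$ is within $\eta_h$ of some linear function $\ip{\phi_h}{u^M_h}$. Lemma~\ref{lem:agree} bounds $\|u_h^M-w_h^M\|_{\Sigma_h}$. With $U_h=(2\alpha+10B)\|\bar\phi_h^\pi\|_{\Sigma_h^{-1}}$, the Cauchy--Schwarz inequality gives
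\[
\E_\pi\big[r_h(S_h,A_h)+\Vl^M_{h+1}(S_{h+1})\big]\le\ip{\bar\phi_h^\pi}{w_h^M}+U_h+\eta_h(2C_h-1).
\]
Average over $M$. Use Lemma~\ref{lem:actor}(a) on the left, and $\ip{\bar\phi^\pi_h}{\bar w_h}\le\E_\pi F_{\bar w_h}(S_h)$ on the right. With $F_{\bar w_{H+1}}=0$, we obtain
\[
\E_\pi\big[r_h(S_h,A_h)+F_{\bar w_{h+1}}(S_{h+1})-F_{\bar w_h}(S_h)\big]\le U_h+\eta_h(2C_h-1)+10\gamma_h .
\]
The left sides sum to $V^\pi-F_{\bar w_1}(s_1)$. Together with~\eqref{eq:pess} and~\eqref{eq:eta}, this shows that
\[
V^\pi-\E_MV_M^q\le\sum_h\big(U_h+2\eta_hC_h+10\gamma_h+2\eps\big)\le\sum_h(U_h+54\gamma_h).
\]
The distribution of $M$ and the comparator were arbitrary, so the theorem follows. \qed

\section{Discussion}

The misspecification term of \textsc{Pacle} is both linear and dimension-free. Once closedness is required only of the greedy backup, a dimension-free term must be a cube root, and a square-root term must carry a factor $d^{1/4}$ even for well-conditioned features. The same barrier arises from small errors in the features of an exactly closed model. The statistical term, in contrast, is unchanged up to logarithms.

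Some questions remain. We do not know whether a polynomial-time method attains the cube-root rate. When $d<H^2B^2$, our two bounds differ in their dependence on the horizon. Theorem~\ref{thm:few} does not determine the exponent for a constant number of actions. Finally, as in~\cite{GM}, the comparators in our lower bounds are covered but not optimal. The bounds thus concern guarantees that, like~\eqref{eq:pacle}, hold for all comparators.

\appendix

\section{Additional literature}

Pessimism through pointwise bonuses in low-rank MDPs is analyzed in~\cite{JYW}, and pessimism at the initial state for general function classes in~\cite{XCJ}; see~\cite{JX} for a survey. Recent work treats parametric actors~\cite{LZJ}, approximation of optimal values under partial coverage~\cite{LiuSW}, and coverage in linear policy evaluation~\cite{AHKJ}. The second construction in Lemma~\ref{lem:actor} is a perturbed leader~\cite{KV}, smoothed over a ball as in~\cite{DBW}. The first resembles the random playouts used in online learning~\cite{RSS}.

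\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

Let $M$ be the true MDP, and fix $h$ and $V\in\mathcal V_{h+1}$. Each residual in $Z_h^M(V)$ is conditionally centered. It is the sum of a $1$-sub-Gaussian and a $2$-sub-Gaussian variable, and hence is $3$-sub-Gaussian. For conditionally $\sigma$-sub-Gaussian residuals $\xi_i$ and predictable $\phi_i$, Theorem~1 of~\cite{APS} states that, with probability at least $1-\delta'$,
\[
\Big\|\sum_{i\in I_h}\xi_i\phi_i\Big\|^2_{\Sigma_h^{-1}}\le2\sigma^2\log\frac{\sqrt{\det\Sigma_h}}{\delta'} .
\]
Here $\det\Sigma_h\le(1+n)^d$. The function $F_\theta-F_{\theta-w}$ is $2$-Lipschitz in $\theta$ and $1$-Lipschitz in $w$, and both vectors lie in the ball of radius $R$. So $\mathcal V_{h+1}$ contains a sup-norm $(1/n)$-net with at most $(cRn)^{2d}$ elements. By~\eqref{eq:proj}, replacing $V$ by a nearest net point changes $\|Z^M_h(V)\|_{\Sigma_h^{-1}}$ by at most $2$. A union bound over the nets and the stages gives the value of $\alpha$ in~\eqref{eq:alpha}. \qed

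\section{Proofs of the lower bounds}\label{app:lower}

\subsection{MDP class and data collection}

Both constructions start from a \emph{one-step problem}. It has a state set $\mathcal X$, a finite action set, and bounded features $\varphi(x,a)\in\R^{1+m}$ with coordinates numbered $0,\dots,m$. It also has a reference distribution $\mu_0$ on $\mathcal X$ and a finite index set $\Omega$. Each $\omega\in\Omega$ specifies a distribution $\mu_\omega$ and a reward vector $\vartheta_\omega$ of the form $e_0\pm e_i$ with $i\ge1$.

Let $\mathcal K$ be either the Euclidean unit ball or the cube $[-1,1]^{1+m}$, and put
\[
\|y\|_*=\max_{v\in\mathcal K}\ip vy,\qquad f_y(x)=\max_a\ip{\varphi(x,a)}{y}.
\]
We require the following for some $D,\Gamma>0$.
\begin{enumerate}
\item[(P1)] $|\ip{\varphi(x,a)}{\vartheta_\omega}|\le2/(H-1)$ for all $x,a,\omega$.
\item[(P2)] $|\E_{\mu_\omega}f_y-\E_{\mu_0}f_y|\le D\|y\|_*$ for all $y,\omega$.
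\item[(P3)] For each $\omega$, some rule $a_\omega(\cdot)$ has $\E_{\mu_\omega}\varphi(x,a_\omega(x))=\Gamma_\omega e_0$ with $\Gamma\le\Gamma_\omega\le1$.
\item[(P4)] If $\omega$ is uniform and $x\sim\mu_\omega$, every rule $a(\cdot)$ has $\E\ip{\varphi(x,a(x))}{\vartheta_\omega}\le\Gamma/2$.
\end{enumerate}

\begin{lemma}\label{lem:embed}
If $C\ge4$ and (P1)--(P4) hold with $D\le C\eps/4$, then there is an $(\eps,C)$-family with horizon $H$, dimension $m+3$, the same action set, and gap $H\Gamma/16$.
\end{lemma}

\begin{proof}
Let $\lambda=4/C$. We describe the features before division by a common constant that makes their norms at most one. None of the bounds in this proof is affected by that division. Each stage has three kinds of states:
\begin{itemize}
\item the states $x\in\mathcal X$, with features $(1,1,\varphi(x,a))$;
\item auxiliary states $(b,v)\in[0,1]\times\mathcal K$, with feature $(1,b,v)$ for every action;
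\item one \emph{probe} state, with feature $(1,\lambda,0)$ for every action.
\end{itemize}
The initial state is the auxiliary state $(1,0)$.

The MDPs are indexed by $(\omega_1,\dots,\omega_H)\in\Omega^H$. At stage $h$, a pair with feature $(1,b,v)$ earns the noiseless reward $\frac14\ip v{\vartheta_{\omega_h}}$. For $h<H$, it moves to a state of $\mathcal X$ drawn from $(1-b)\mu_0+b\mu_{\omega_{h+1}}$. The only exception is the probe, whose successor is drawn from $\mu_0$. The design takes $N$ samples per stage from each of the probe, the state $(0,0)$ and the state $(0,e_0)$.

\emph{Assumption~\ref{asm:ibe}.} Rewards are linear. Each is at most $1/2$ in absolute value, and by (P1) all subsequent rewards total at most $1/2$ in absolute value. So $|Q_h^\pi|\le1$. Let $w=(w_1,w_2,y)$. The states $(0,\pm v)$ show that $\|y\|_*\le\|w\|_{h+1}$. Away from the probe,
\[
P_hF_w=w_1+w_2+\E_{\mu_0}f_y+b\,\big(\E_{\mu_{\omega_{h+1}}}f_y-\E_{\mu_0}f_y\big),
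\]
which is linear in the first two features. At the probe, this linear function is off by at most $\lambda D\|y\|_*\le\eps\|w\|_{h+1}$.

\emph{Coverage.} Under any policy, the states at stages $2,\dots,H$ are independent with laws $\mu_{\omega_h}$. The comparator uses the rules $a_{\omega_h}$. Its mean feature at each stage is $(1,1,ge_0)$ for some $g\in[0,1]$. This vector is a combination of the three sampled features with coefficients $1/\lambda$, $1-1/\lambda-g$ and $g$, each at most $1/\lambda$ in absolute value. Spread each coefficient evenly over its $N$ samples and apply~\eqref{eq:proj}. This gives $C_h\le1+3/\lambda\le C$.

\emph{Gap.} In every member of the family, the sampled rewards are $0$, $0$ and $1/4$, and all sampled successors have law $\mu_0$. Draw $\omega_1,\dots,\omega_H$ independently and uniformly. The output of the procedure is then independent of them. Moreover, $\omega_h$ is independent of the output together with the trajectory before stage $h$. By (P4), the expected value of the output is at most $(H-1)\Gamma/8$. By (P3), the comparator earns at least $(H-1)\Gamma/4$. The difference is at least $H\Gamma/16$.
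\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The one-step problem:} Let $0<\rho\le1/H$ and $0<\beta\le1$. Take $\mathcal X=[-1,1]^m$ with the uniform distribution $\mu_0$, take $\A=\{-1,1\}^m$, and let $\mathcal K$ be the Euclidean ball. For $\omega=(i,z)\in[m]\times\{-1,1\}$, define
\[
\varphi(x,a)=\rho\Big(\frac\beta m\ip xa,\ a\Big),\qquad \frac{d\mu_\omega}{d\mu_0}(x)=1+\beta zx_i,\qquad \vartheta_\omega=e_0-ze_i .
\]
We verify the four properties with $D=\rho\beta^2/m$ and $\Gamma=\rho\beta/4$. Property (P1) holds because $|\ip\varphi{\vartheta_\omega}|\le2\rho$.

For (P2), we have $f_y(x)=\rho\sum_{j=1}^m|y_j+\beta y_0x_j/m|$. Only the $i$th coordinate changes its law, and $\E_{\mu_0}x_i=0$. Hence
\[
|\E_{\mu_\omega}f_y-\E_{\mu_0}f_y|=\rho\beta\,\Big|\E_{\mu_0}\Big[x_i\big(|y_i+\beta y_0x_i/m|-|y_i|\big)\Big]\Big|\le D|y_0| .
\]

For (P3), let $t_j$ be the median of $x_j$ under $\mu_\omega$, and play $a_j=\operatorname{sign}(x_j-t_j)$. Then $\E a_j=0$ and $\E[x_ja_j]=\E|x_j-t_j|$. The last quantity is at least $1/4$, because $x_j$ has density at most one. So $\rho\beta/4\le\Gamma_\omega\le\rho\beta\le1$.

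For (P4), fix $x$ and $a$, and average over $(i,z)$:
\[
\frac1{2m}\sum_{i,z}(1+\beta zx_i)\,\rho\Big(\frac\beta m\ip xa-za_i\Big)=\frac{\rho\beta}m\ip xa-\frac{\rho\beta}m\ip xa=0 .
\]
Integrating over $\mu_0$ shows that every rule has expected reward zero.

\paragraph{Choice of parameters:} Put $u=C\eps/4$, $B_0=B/5\ge1$ and $d_0=d-3\ge d/4$. Let
\begin{gather*}
\gamma=\min\big\{1/H,\ (B_0^2u)^{1/3},\ (B_0\sqrt{d_0}\,u)^{1/2},\ (d_0u/H)^{1/2}\big\},\\
m=\min\{d_0,\lfloor B_0^2/\gamma^2\rfloor\},\qquad \rho=\min\{1/H,\ B_0/\sqrt m\},\qquad \beta=\gamma/(2\rho).
\end{gather*}
Then $m\ge1$ and $\rho\ge\gamma$, so $\beta\le1/2$. If $m=d_0$, then $\rho m=\min\{d_0/H,B_0\sqrt{d_0}\}\ge\gamma^2/u$. Otherwise $m\ge B_0^2/(2\gamma^2)$, and so $\rho m\ge B_0^2/(2\gamma)\ge\gamma^2/(2u)$. In both cases $D=\gamma^2/(4\rho m)\le u$. Since $\Gamma=\gamma/8$, Lemma~\ref{lem:embed} gives the gap~\eqref{eq:lower}.

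\paragraph{Condition number:} Before normalization, the squared feature norms are at most $3+B_0^2\le4B_0^2$. The auxiliary states give $|w_1|+\|y\|_2\le\|w\|_h$ and $|w_1+w_2|\le\|w\|_h$, so that $\|w\|_2\le\sqrt5\|w\|_h$. After dividing the features by $2B_0$, the condition number is at most $2\sqrt5B_0\le B$.

\paragraph{Nearby features with exact closedness:} Add a copy of $\mathcal X$ with the same features $\phi$ and the same outgoing transitions. Send the probe to this copy, still with law $\mu_0$. At a stage with index $\omega=(i,z)$, let $x^\star$ be $x$ with its $i$th coordinate replaced by the solution $t\in[-1,1]$ of
\[
t+\tfrac12\lambda\beta z(t^2-1)=x_i .
\]
This is the quantile transformation that carries $\mu_0$ to $(1-\lambda)\mu_0+\lambda\mu_\omega$, and $|t-x_i|\le\lambda\beta/2$.

On the copy, define $\phi^\star$ and the reward using $\varphi(x^\star,a)$ in place of $\varphi(x,a)$. Elsewhere let $\phi^\star=\phi$. The features differ in one coordinate, by at most $\lambda D/2\le\eps$ even before normalization. The rewards therefore stay within $\eps$ of linear in $\phi$. No sample is taken from a state of the copy and no policy reaches it, so the proof of Lemma~\ref{lem:embed} is otherwise unchanged.

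Now let $V$ be any bounded function that depends on a state only through its vectors $\phi^\star(s,\cdot)$. From every pair with feature $\phi^\star=(1,b,v)$, including the probe, the successor's $\phi^\star$-features are distributed as under $(1-b)\mu_0+b\mu_{\omega_{h+1}}$. Thus $\T_hV$ is exactly linear in $\phi^\star$. This covers the backup of any $\phi^\star$-linear function under any $\phi^\star$-soft-max policy. \qed

\subsection{Proof of Theorem~\ref{thm:few}}

Here each state lists a few candidates for the coordinate that carries the hidden reward, and the action must name one of them. A wrong guess cancels the visible reward. The features are arranged so that the greedy value barely depends on which coordinate is listed.

\paragraph{The one-step problem:} Let $\tau=C\eps/24\le1/96$, and set
\[
J=\Big\lfloor\min\Big\{\frac{\log K}{4\log(1/\tau)},\frac1{64\tau}\Big\}\Big\rfloor\ge1,\qquad
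\Gamma=(J\tau)^{1/3}\le\tfrac14,\qquad k=\lceil4/\Gamma\rceil,\qquad m_0=\lceil k/\tau\rceil .
\]
Let $G$ be the set of multiples of $1/\lceil1/\tau\rceil$ in $[-1,1]$. The coordinates $1,\dots,m$ form $J$ blocks of size $m_0$, and $\mathcal K$ is the cube, so that $\|y\|_*=\|y\|_1$.

In each block, a state consists of signs $\sigma\in\{-1,1\}^{m_0}$ and a list $\ell_1,\dots,\ell_k$ of distinct elements of $[m_0]$. An action consists of a triple $(j,p,p')\in[k]\times G^2$ for each block. Write $g=1-(p^2+p'^2)/2$. The block adds $\Gamma g/J$ to coordinate $0$ of $\varphi$, and its own $i$th coordinate is
\[
\sigma_i\times\begin{cases}(p+p')/2&\text{if $i$ is not listed},\\ (p-p')/2&\text{if }i=\ell_j,\\ -\Gamma g&\text{if $i$ is listed and }i\ne\ell_j.\end{cases}
\]
Since $k\le1/\tau$ and $|G|\le3/\tau$, there are at most $\tau^{-4J}\le K$ actions. The dimension $Jm_0+3$ is at most $\tau^{-3}$.

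Let $\mu_0$ be uniform. An index $\omega$ consists of a block, a coordinate $i$ of that block, and a sign $z$. The law $\mu_\omega$ is $\mu_0$ conditioned on $i$ being listed in that block with $\sigma_i=z$. The reward vector is $e_0+ze_i$, where $e_i$ refers to that block. All features lie in $[-1,1]$, so (P1) holds for $H=2$.

\paragraph{Property (P3):} Play $p=p'=0$ in every block. In the distinguished block choose $j$ with $\ell_j=i$, and in the others choose $j=1$. Coordinate $0$ equals $\Gamma$, and the distinguished coordinate equals zero. Every other coordinate is a function of the lists times an independent uniform sign, so it has mean zero.

\paragraph{Property (P4):} All the conditioning events have the same probability. Given the state, $\omega$ is therefore uniform over the $Jk$ listed coordinates, with $z=\sigma_i$. The conditional mean reward of any action is
\[
\sum_{\text{blocks}}\Big[\frac{\Gamma g}J+\frac1{Jk}\Big(\frac{p-p'}2-(k-1)\Gamma g\Big)\Big]
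=\frac1{Jk}\sum_{\text{blocks}}\Big(\frac{p-p'}2+\Gamma g\Big)\le\frac2k\le\frac\Gamma2 .
\]

\paragraph{Property (P2):} By homogeneity, assume $\|y\|_1\le1$. The function $f_y$ is a sum of one maximum per block, and only the distinguished block changes its law. Let $u\in\R^{m_0}$ be the part of $y$ in that block. Define
\[
\psi(v)=\max_{p\in G}\Big\{\frac\Gamma J(1-p^2)y_0+pv\Big\},\qquad \Phi(u)=\E_\sigma\,\psi(\ip\sigma u),
\]
where all signs are uniform. We claim that, for every $(i,z)$, the conditional mean of the block maximum lies in $[\Phi(u)-2\tau,\ \Phi(u)+4\tau]$. The law of the block under $\mu_0$ is the average of these conditional laws. The claim thus gives (P2) with $D=6\tau=C\eps/4$.

To prove the claim, condition on the list, and let $\tilde u$ be $u$ with the listed coordinates other than $i$ set to zero. Replacing $u$ by $\tilde u$ changes each of the block maximum and $\Phi$ by at most $\|u-\tilde u\|_1$. The mean of this quantity over the list is at most $(k-1)/(m_0-1)\le\tau$. It remains to show that, for $\tilde u$, the mean of the block maximum given the list lies in $[\Phi(\tilde u),\Phi(\tilde u)+2\tau]$.

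Let $v$ be the sum of $\sigma_lu_l$ over the unlisted coordinates $l$, and let $t=zu_i$. Then $|y_0|+|v|+|t|\le1$. An action with $\ell_j=i$ has value
\begin{equation}\label{eq:right}
\frac12\Big[\frac\Gamma J(1-p^2)y_0+p(v+t)\Big]+\frac12\Big[\frac\Gamma J(1-p'^2)y_0+p'(v-t)\Big].
\end{equation}
The best such action earns $A=\frac12[\psi(v+t)+\psi(v-t)]$. The mean of $A$ over the unlisted signs is exactly $\Phi(\tilde u)$.

The value of an action with $\ell_j\ne i$ is the average, over its two parameters, of
\begin{equation}\label{eq:wrong}
\frac\Gamma J(1-p^2)y_0+pv+\xi t,\qquad\text{where }\xi=-\Gamma(1-p^2).
\end{equation}
Since $|\xi|\le2\Gamma(1-|p|)$, both $p+\xi$ and $p-\xi$ lie in $[-1,1]$. Substituting this pair into~\eqref{eq:right} gives
\[
\frac\Gamma J(1-p^2-\xi^2)y_0+pv+\xi t ,
\]
which is within $\Gamma^3/J=\tau$ of~\eqref{eq:wrong}. Each bracket in~\eqref{eq:right} is $1$-Lipschitz in its parameter, so rounding the pair to $G$ costs at most another $\tau$. The block maximum for $\tilde u$ therefore lies in $[A,A+2\tau]$, which proves the claim.

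Lemma~\ref{lem:embed} now gives the gap $\Gamma/8=(J\tau)^{1/3}/8$. The integer $J$ is at least half of the minimum that defines it, and $\log(1/\tau)\le c\log(1/(C\eps))$. This yields the stated bound. \qed

\end{document}
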